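\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathcal{R}}
\newcommand{\MAWB}{\textsc{MAWB}}
\newcommand{\DMAWB}{\textsc{DMAWB}}
\newcommand{\wone}{\ensuremath{\mathrm{W[1]}}}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabularx}{\textwidth}{lX}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
\textbf{Given:}&#2\\ \textbf{Question:}&#3\\\bottomrule
\end{tabularx}\end{center}}

\title{Winning a Parliament with Few Parties:\\ Tight Bounds for Multi-District Bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
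Many parliaments are elected by apportioning seats in each of several districts. Bredereck et al.\ showed that deciding whether a limited number of vote changes can give a chosen party the most seats is NP-hard, and \wone-hard in the number $q$ of districts. They left the parameterization by the number $m$ of parties open. We prove \wone-hardness in $m$ for every divisor sequence method and for the largest-remainder method. For D'Hondt, Sainte-Lagu\"e, largest remainder, and all divisor sequences satisfying a mild smoothness condition, this holds even if there are no electoral thresholds and every party runs in every district. If arbitrary thresholds are allowed, it holds even for the number of parties and the budget combined. We solve the problem in time $N^{O(\min\{m,q\})}$ on inputs of length $N$, and we rule out time $f(m)N^{o(m)}$ under the Exponential Time Hypothesis. Finally, we show that the destructive variant, which had been claimed to be NP-hard for these methods, is solvable in polynomial time.
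\end{abstract}

\section{Introduction}

In a party-list election, an apportionment method turns vote counts into seats~\cite{BY}. Countries such as Poland and Portugal apply the method in each district and add up the results. The party with the most seats often gets the first attempt at forming a government. It is therefore natural to ask how many ballots must change to put a given party in this position, or to remove it from there. The answer tells a campaign manager where to spend resources, and it tells an auditor how close the election was.

Bredereck et al.~\cite{B26} formalized these two questions as the bribery problems \MAWB{} and \DMAWB. They proved that the single-district versions are solvable in polynomial time, whereas \MAWB{} is NP-hard, and \wone-hard in the number of districts. Their reductions for divisor sequence methods and the largest-remainder method (LRM) need many parties. Real elections have few, so an algorithm that is fixed-parameter tractable (FPT) in the number of parties would take much of the force out of these hardness results. Whether one exists is posed as an open problem in~\cite[Section~3.2]{B26}. We show that none does, unless $\mathrm{FPT}=\wone$.

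\paragraph{Related Work}
The complexity of bribery was first studied by Faliszewski et al.~\cite{FHH}. Our model is that of Bredereck et al.~\cite{B26}, whose article builds on two conference papers~\cite{B20,LRS} and is the closest earlier work. Their reduction for first-past-the-post (FPTP) uses only two more parties than there are bins in a bin-packing instance~\cite[Theorem~10]{B26}. So for FPTP, hardness in the number of parties alone is already implicit in their work. Barr et al.~\cite{BHAK} study bribery in favor of coalitions, measuring success by vote shares instead of apportioned seats. Elkind et al.~\cite{EGORV} and Gowda et al.~\cite{GMP} consider attacks and recounts in winner-takes-all districts.

Our algorithms extend three ideas from~\cite{B26}: guessing the last value that earns a seat (their Theorem~5), combining districts as in \textsc{Knapsack} (their Proposition~5), and guessing the rival that overtakes the distinguished party (their Theorem~11). Our main lower bound starts from the hardness of bin packing with few bins, due to Jansen et al.~\cite{JKMS} and Bringmann et al.~\cite{BDW}. Other borrowed techniques are credited where they are used.

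\paragraph{Our Contribution}
Let $m$ be the number of parties, $q$ the number of districts, $K$ the budget, and $N$ the input length, with votes listed individually.

Our main result (Theorem~\ref{thm:main}) is that \MAWB{} is \wone-hard in $m$ and, under the Exponential Time Hypothesis (ETH), has no $f(m)N^{o(m)}$-time algorithm. It holds for LRM and all \emph{smooth} divisor sequence methods, including D'Hondt and Sainte-Lagu\"e, even without thresholds and with all parties running everywhere. The obstacle to such a result is proportionality itself. The price of seats is almost linear in their number, so nothing seems to force the large, indivisible choices that a reduction needs. We show that rounding does force them: we build districts in which a prescribed number of seats becomes cheaper by a single vote, but only if nearly all of them come from the same rival.

If arbitrary thresholds are allowed, a second reduction gives the same bounds for \emph{every} divisor sequence method and LRM, even when $K$ is an additional parameter (Theorem~\ref{thm:budget}). It also covers FPTP, where it needs no thresholds.

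On the positive side, we solve \MAWB{} in time $N^{O(\min\{m,q\})}$ for all these methods (Theorem~\ref{thm:xp}). This matches our lower bound in $m$ and extends the polynomial-time result of~\cite{B26} from one district to any constant number. We also identify two FPT cases (Proposition~\ref{prop:fpt}). Finally, we prove that \DMAWB{} is in P (Theorem~\ref{thm:destructive}). Hence the NP-hardness and \wone-hardness stated in Theorems~7 and~9 of~\cite{B26} fail unless $\mathrm{P}=\mathrm{NP}$ and $\mathrm{FPT}=\wone$, respectively. We locate the gap in both reductions.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$. Throughout, $f$ denotes an arbitrary computable function.

\subsection{Useful Computational Problems}

\EP{Unary-Bin-Packing}{Positive integers $u_1,\dots,u_r$, a bin size $b$, and a number $k\ge2$ of bins, all in unary.}{Can the items $u_1,\dots,u_r$ be split into $k$ groups, each of sum at most $b$?}

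This problem is \wone-hard in $k$~\cite{JKMS}. Bringmann et al.~\cite[Theorem~1.1]{BDW} show that, under ETH, bin packing with a fixed number $k$ of bins cannot be solved in time $2^{o(r)}b^{o(k)}$. In particular, ETH excludes time $f(k)N^{o(k)}$ for the unary problem. We may assume that
\begin{equation}\label{eq:normal}
u_1+\dots+u_r=kb\quad\text{and}\quad r+1\text{ divides each of } b,u_1,\dots,u_r.
\end{equation}
Indeed, we reject if the sum exceeds $kb$. Otherwise we pad with items of size one, and then multiply all sizes and $b$ by the new number of items plus one.

We also use \textsc{Clique}, which asks if a graph has $k$ pairwise adjacent vertices. It is \wone-hard in $k$~\cite{DF} and has no $f(k)N^{o(k)}$-time algorithm under ETH~\cite{CHKX}.

\subsection{Apportionment Procedures}

A \emph{district} has a list of parties, $n$ voters, $\kappa\ge1$ seats, and a threshold $\tau\ge0$. As in~\cite{B26}, there are more voters than seats and more voters than parties; our reductions respect this. We work in the top-choice mode, where only the number $x_i$ of voters ranking party $P_i$ first matters. The \emph{support} of $P_i$ is $\sigma(x_i)$, where $\sigma(x)=x$ if $x\ge\tau$ and $\sigma(x)=0$ otherwise. The seat allocation is defined only if the total support $\nu=\sum_i\sigma(x_i)$ is positive.

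We describe all methods in a common form. A party $P_i$ with positive support makes the \emph{bids} $(i,1),\dots,(i,\kappa)$. Bid $(i,s)$ has \emph{priority} $\pi_\nu(\sigma(x_i),s)$, where
\[
\pi_\nu(y,s)=
\begin{cases}
y/d_s&\text{for the divisor sequence method given by }1\le d_1<d_2<\cdots,\\
\kappa y/\nu-s&\text{for LRM},\\
y&\text{for FPTP}.
\end{cases}
\]
Bids are sorted by decreasing priority, with ties broken by smaller $i$ and then by smaller $s$. The first $\kappa$ bids win one seat each. Thus a party with $a$ seats wins exactly its first $a$ bids. For LRM, the bids of nonnegative priority are the lower quota seats, and those with priority in $(-1,0)$ follow in order of decreasing remainder, so this is the usual rule. The method is fixed, and we assume that priorities can be compared in polynomial time.

\begin{definition}[smoothness]
A divisor sequence method is \emph{smooth} if, for some rational $\gamma>0$,
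\[
d_{s+1}/d_s=1+\gamma/s+O(1/s^2).
\]
\end{definition}

Every sequence $d_s=as+a'+O(1/s)$ with $a>0$ is smooth, with $\gamma=1$. This includes D'Hondt ($d_s=s$), Sainte-Lagu\"e ($d_s=2s-1$), and their variants with a modified first divisor. The sequences $d_s=s^\gamma$ are smooth as well.

\subsection{Strategic Campaigns and Winner Bribery Problems}

A \emph{campaign} replaces the vote vector $(p_i)$ of each district by a nonnegative integer vector $(x_i)$ with the same sum, for which the seat allocation is defined. Its \emph{cost} in that district is the number $\sum_i\max\{x_i-p_i,0\}$ of changed votes, and costs add up over the districts. We write $\alpha(P)$ for the total number of seats of party $P$ after the campaign.

\EP{$\R$-Multidistrict-Apportionment-Winner-Bribery ($\R$-MAWB)}{A list of $q$ districts involving $m$ parties in total, a distinguished party $P^*$, and a budget $K$.}{Is there a campaign of cost at most $K$ such that, with method $\R$ applied in each district, $\alpha(P^*)>\alpha(P)$ for all $P\ne P^*$?}

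The destructive problem $\R$-\DMAWB{} has the same input and asks for $\alpha(P)>\alpha(P^*)$ for \emph{some} $P$. As in~\cite{B26}, votes are listed individually, so all vote and seat counts are at most the input length $N$.

\section{Algorithms for the Multi-District Case}

In this section, $\R$ is FPTP, LRM, or any divisor sequence method, and thresholds are arbitrary unless stated otherwise. Our algorithms share one subroutine.

\begin{lemma}\label{lem:dp}
Suppose that each party $P_i$ has a polynomial-time computable integer score $\varphi_i\in[-N,N]$ that depends only on its own seat counts in the $q$ districts. In time $N^{O(q)}$ we can compute, for every $t$, the minimum cost of a campaign with $\sum_i\varphi_i=t$.
\end{lemma}

\begin{proof}
A \emph{cutoff} for a district is a tuple $(\nu,y,s,h)\in[n]\times[n]\times[\kappa]\times[m]$. Put $\theta=\pi_\nu(y,s)$. Let $a(i,x)=0$ if $\sigma(x)=0$. Otherwise, let $a(i,x)$ be the number of $s'\in[\kappa]$ such that $\pi_\nu(\sigma(x),s')>\theta$, or $\pi_\nu(\sigma(x),s')=\theta$ and $i\le h$. A vote vector \emph{fits} the cutoff if
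\begin{equation}\label{eq:fit}
\sum_i x_i=n,\qquad \sum_i\sigma(x_i)=\nu,\qquad \sum_i a(i,x_i)=\kappa.
\end{equation}
In this case the allocation is defined, and the counted bids form an initial segment of length $\kappa$ of the sorted list. So $P_i$ gets exactly $a(i,x_i)$ seats. Conversely, every vote vector produced by a campaign fits the cutoff given by its total support and its last winning bid.

Try all $N^{O(q)}$ choices of one cutoff per district. Once the cutoffs are fixed, the contributions of a party to the cost, to the score, and to the $3q$ sums in~\eqref{eq:fit} depend only on its own $q$ vote counts. Process the parties one at a time, trying all of the at most $(N+1)^q$ choices of these counts (with count zero where the party does not run). For each value of the $3q$ partial sums and the partial score, keep the least cost. Partial sums in~\eqref{eq:fit} that exceed $N$ can be discarded, so there are $N^{O(q)}$ states. After the last party, read off the states that satisfy~\eqref{eq:fit} in all districts.
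\end{proof}

\begin{theorem}\label{thm:xp}
For $\R$ being FPTP, LRM, or a divisor sequence method, $\R$-\MAWB{} is solvable in time $N^{O(\min\{m,q\})}$.
\end{theorem}

\begin{proof}
If $q\le m$, try all $\ell\in[N]$. Give $P^*$ score zero if it has at least $\ell$ seats in total, and give any other party score zero if it has fewer than $\ell$. In all other cases the score is one. Apply Lemma~\ref{lem:dp} with $t=0$.

If $m<q$, list the at most $(N+1)^m$ vote vectors of each district, with their costs and allocations. Process the districts one at a time, keeping the least cost for each of the at most $(N+1)^m$ vectors of seat totals.
\end{proof}

The destructive goal is a disjunction of single linear inequalities. This lets us use the lemma in each district separately.

\begin{theorem}\label{thm:destructive}
For $\R$ being FPTP, LRM, or a divisor sequence method, $\R$-\DMAWB{} is in $\mathrm P$. More generally, given $\omega_i\in\{-1,0,1\}$ and an integer $\ell$, the minimum cost of achieving $\sum_i\omega_i\alpha(P_i)\ge\ell$ is computable in polynomial time.
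\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:dp} to district $j$ alone, giving $P_i$ score $\omega_ia$ if it gets $a$ seats. This yields, in polynomial time, the least cost $c_j(t)$ of total score $t$ in that district. Let $F_0(0)=0$ and $F_0(t)=\infty$ for $t\ne0$, and set
\[
F_j(t)=\min_{t'}\bigl(F_{j-1}(t-t')+c_j(t')\bigr).
\]
Then $F_j(t)$ is the least cost of score $t$ in the first $j$ districts. Only arguments in $[-N,N]$ are needed, and the answer is $\min_{t\ge\ell}F_q(t)$. For \DMAWB, try each $P\ne P^*$ with the inequality $\alpha(P)-\alpha(P^*)\ge1$.
\end{proof}

For FPTP, membership in P is Theorem~11 of~\cite{B26}. For the other methods, their Theorems~7 and~9 assert hardness. Both proofs add a party with a fixed number of seats to a constructive reduction, and let an auxiliary party overtake it by gaining $k$ seats. However, the constructive reductions also rely on \emph{every} edge party or element party having to lose a seat, and the destructive goal does not require this. In the first reduction, bribing in any $k$ vertex districts succeeds, whether or not the vertices form a cover. In the second, spending $b$ votes in each bin district succeeds, whether or not a packing exists.

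We close the section with two tractable cases. The proof uses the technique of Bredereck et al.~\cite{BFNST} of combining few integer variables with many real ones.

\begin{proposition}\label{prop:fpt}
$\R$-\MAWB{} is FPT in $m+\kappa_{\max}$, where $\kappa_{\max}$ is the largest number of seats in a district. For D'Hondt, Sainte-Lagu\"e, and LRM with all thresholds zero, it is also FPT in $m+K$.
\end{proposition}

\begin{proof}
Suppose that no campaign within the budget changes the seats of a party in a district by more than $\Delta$. For $e\in\{-\Delta,\dots,\Delta\}^m$, Lemma~\ref{lem:dp} gives the least cost $c_j(e)$ of changing the allocation of district $j$ by $e$: let a party score zero if it has the prescribed number of seats, and one otherwise. Take integer variables $n_e$, and real variables $y_{j,e}\ge0$ for the pairs with $c_j(e)<\infty$. Impose
\[
\sum_e y_{j,e}=1\ \text{ for all }j,\qquad \sum_j y_{j,e}=n_e\ \text{ for all }e,\qquad \sum_{j,e}c_j(e)y_{j,e}\le K,
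\]
together with the winning conditions, which are linear in the $n_e$. For fixed integers $n_e$, the equations define a transportation polytope, whose vertices are integral. So the program is feasible if and only if a successful campaign exists. Feasibility of mixed integer programs is FPT in the number of integer variables~\cite{Len}, which here is $(2\Delta+1)^m$.

The first statement follows with $\Delta=\kappa_{\max}$. For the second, we show that a party with $x_i$ votes and $a_i$ seats satisfies $|a_i-\kappa x_i/n|\le m+1$. As $\kappa\le n$, we can then take $\Delta=K+2m+2$. The bound is clear for LRM. For the other two methods, scale the divisors to $s$ or $s-\frac12$, and let $\theta$ be the lowest winning priority. Then $|x_i/\theta-a_i|\le1$ for all $i$. Summing gives $|n/\theta-\kappa|\le m$, and hence $|x_i/\theta-\kappa x_i/n|\le m$.
\end{proof}

\section{Hardness for Few Parties}

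\subsection{Elections without Thresholds}

We now come to our main result.

\begin{theorem}\label{thm:main}
Let $\R$ be LRM or a smooth divisor sequence method. Then $\R$-\MAWB{} is \wone-hard with respect to the number $m$ of parties and, under ETH, cannot be solved in time $f(m)N^{o(m)}$. This holds for every tie-breaking order, even if all thresholds are zero and every party runs in every district.
\end{theorem}

A small example shows the effect behind the proof.

\begin{example}[a discount of one vote]
Under D'Hondt with $312$ seats, the votes $(300,319,319)$ yield the seats $(100,106,106)$. A seat costs about three votes. Yet moving only $11$ votes from the second party to the first gives it four more seats: the votes $(311,308,319)$ yield $(104,102,106)$, because $311/104>308/103$. If the $11$ votes are taken from both rivals, giving $(311,314,313)$, then the seats are $(103,105,104)$, because $311/104<314/105$.
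\end{example}

The next lemma shows that all methods in Theorem~\ref{thm:main} behave like this when the parties are large and of similar size. Fix $\R$, put $\gamma=1$ if $\R$ is LRM, and let
\[
C=\lceil2\gamma\rceil+1\ge2.
\]
This constant will be the regular price of a seat.

\begin{lemma}\label{lem:local}
Given an integer $B\ge1$ in unary, we can compute in polynomial time integers $S>2B$ and $X\ge2S$, both of value $O(B^3)$, with the following property. Consider a district with threshold zero, $m\ge2$ parties with vote counts $X+y_i$, and $\kappa$ seats, where $|y_i|\le B$ and $|\kappa-mS|\le B$. Let $(t_i)$ be an integer vector with $\sum_i(S+t_i)=\kappa$, and define the \emph{residuals} $w_i=y_i-Ct_i$.
\begin{enumerate}
\item[(a)] If $(S+t_i)$ is the seat allocation, then $w_i-w_{i'}\le C$ for all $i,i'$, and equality implies $t_{i'}\ge t_i+1$.
\item[(b)] If $w_i-w_{i'}\le C$ for all $i,i'$, and equality occurs only when $t_{i'}\ge t_i+2$, then $(S+t_i)$ is the seat allocation.
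\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=3B+2$, $\varepsilon=1/(4L)$, and $\lambda=C-\varepsilon$. Let $S=cL^3$ for an integer constant $c$ chosen below, and let $X=\lceil\lambda S/\gamma\rceil$. Since $\lambda>2\gamma$, we have $X\ge2S$. The bids $(i,S+t)$ with $|t|\le L$ all exist, because $X>B$, $S>L$, and $S+L\le2S-B\le\kappa$. Call them \emph{central}.

We first show that, for a strictly increasing function $F$ common to all bids of the district, the priority $\pi$ of a central bid $(i,S+t)$ satisfies
\begin{equation}\label{eq:linear}
F(\pi)=y_i-\lambda t+O(L^2/S).
\end{equation}
All hidden constants depend only on $\R$. For a smooth method and $|s-S|\le L$,
\[
\ln(d_{s+1}/d_s)=\gamma/s+O(1/s^2)=\gamma/S+O(L/S^2).
\]
Hence $\ln(d_{S+t}/d_S)=\gamma t/S+O(L^2/S^2)$. Take $F(\pi)=X\ln(\pi d_S/X)$. Using $X=\Theta(S)$ and $X\gamma/S=\lambda+O(1/S)$, we obtain
\[
F(\pi)=X\ln(1+y_i/X)-X\ln(d_{S+t}/d_S)=y_i-\lambda t+O(L^2/S).
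\]
For LRM, the number $n$ of voters satisfies
\[
n-\lambda\kappa=m(X-\lambda S)+\textstyle\sum_i y_i-\lambda(\kappa-mS)=O(mB).
\]
As $\kappa\ge mS/2$, we have $n/\kappa=\lambda+O(B/S)$. Take $F(\pi)=(n/\kappa)(\pi+S)-X$. Then $F(\pi)=y_i-(n/\kappa)t$, which again gives~\eqref{eq:linear}.

Choose $c$ so large that the error in~\eqref{eq:linear} is less than $\varepsilon/2$ in absolute value. Call $(y_i-Ct,\,t)$ the \emph{key} of the central bid $(i,S+t)$. We have $y_i-\lambda t=(y_i-Ct)+\varepsilon t$ and $|\varepsilon t|\le\frac14$. If one key is lexicographically larger than another, the corresponding value of $y_i-\lambda t$ is therefore larger by at least $\varepsilon$. So
\begin{equation}\label{eq:key}
\text{a central bid with a larger key has strictly higher priority.}
\end{equation}

\emph{Proof of (a).} We first check that $|t_i|<L$ for all $i$, using $|\sum_i t_i|\le B$. If $t_i\ge L$, choose $i'$ with $t_{i'}\le B$. Then $(i,S+L)$ wins and $(i',S+B+1)$ loses. If $t_i\le-L$, choose $i'$ with $t_{i'}\ge-B$. Then $(i',S-B)$ wins and $(i,S-L+1)$ loses. In both cases, the first key component of the losing bid exceeds that of the winning bid by at least $C(L-B-1)-2B>0$, contradicting~\eqref{eq:key}.

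So for any $i,i'$, the losing bid $(i,S+t_i+1)$ and the winning bid $(i',S+t_{i'})$ are central. By~\eqref{eq:key}, $(w_i-C,\,t_i+1)$ is lexicographically at most $(w_{i'},t_{i'})$. This is (a).

\emph{Proof of (b).} Let $(S+t'_i)$ be the actual allocation, with residuals $w'_i$, and suppose that $t'\ne t$. There are $i,i'$ with $t'_i\ge t_i+1$ and $t'_{i'}\le t_{i'}-1$. Then
\[
w'_{i'}-w'_i\ge w_{i'}-w_i+2C\ge C.
\]
By (a), equality holds throughout and $t'_i\ge t'_{i'}+1$. Thus $w_i-w_{i'}=C$, $t'_i=t_i+1$, and $t'_{i'}=t_{i'}-1$. It follows that $t_{i'}\le t_i+1$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from an instance of \textsc{Unary-Bin-Packing} satisfying~\eqref{eq:normal}.

\smallskip\noindent\emph{Construction.}
The parties are $P_0=P^*$ and the \emph{rivals} $P_1,\dots,P_k$, one per bin. The budget is $K=Ckb-r$. There is an \emph{item district} for each $j\in[r]$ and a \emph{balancing district} with index $0$. Define
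\[
g_j=2u_j-2,\quad h_j=2\quad(j\in[r]),\qquad g_0=(k+1)b-1-\sum_{j=1}^r g_j,\quad h_0=1.
\]
The number $g_0$ may be negative. Obtain $S$ and $X$ from Lemma~\ref{lem:local} for
\[
B=(C+k)\bigl(1+\max_{0\le j\le r}|g_j|\bigr)+K.
\]
District $j$ has threshold zero and $(k+1)S+kg_j$ seats. Party $P_0$ has $X$ votes there, and each rival has $X+C(g_j+1)-h_j$.

By the choice of $B$, Lemma~\ref{lem:local} applies to each district after any change of at most $K$ votes. With $m=k+1$, each district has at least $m(2S-B)>mS+B$ voters, hence more voters than seats or parties. The construction takes polynomial time.

\smallskip\noindent\emph{Initial Seat Allocation.}
In district $j$, take $t_0=0$ and $t_i=g_j$ for all rivals. The residuals are $0$ and $C-h_j\in[0,C-1]$. By Lemma~\ref{lem:local}(b), $P_0$ gets $S$ seats and each rival gets $S+g_j$. Over all districts, each rival leads $P_0$ by exactly $(k+1)b-1$ seats.

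\smallskip\noindent\emph{Main Idea.}
To win, $P_0$ must gain $kb$ seats. The budget allows this only with a discount of one vote in every item district. These discounts force $P_0$ to take exactly $u_j$ seats in district $j$, all but at most one from a single rival. That rival is the bin of item $j$.

\smallskip\noindent\emph{Correctness.}
Fix a district and drop the index $j$. Consider a change of at most $K$ votes that alters the votes of $P_i$ by $z_i$ and its seats by $e_i$. Both vectors sum to zero. In Lemma~\ref{lem:local} we have $t_0=e_0$ and $t_i=g+e_i$ for $i\in[k]$, so
\begin{equation}\label{eq:res}
w_0=z_0-Ce_0,\qquad w_i=C-h+z_i-Ce_i\ \ (i\in[k]),\qquad \sum_{i=0}^k w_i=k(C-h).
\end{equation}

\begin{claim}\label{cl:gadget}
The districts have the following properties.
\begin{enumerate}
\item In the district of an item of size $u$, moving $Cu-1$ votes from any one rival to $P_0$ transfers $u$ seats from that rival to $P_0$ and changes no other seat count.
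\item The cost is at least $Ce_0-1$ in an item district and at least $Ce_0$ in the balancing district.
\item If the cost in the district of an item of size $u$ equals $Ce_0-1$, then no rival gains seats there and $e_0\ge u$. If moreover $e_0=u$, then some rival loses at least $u-1$ seats there.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:gadget}]
For Point~1, let $P_i$ be the rival. The proposed allocation has $w_0=-1$, $w_i=C-1$, and residual $C-2$ for the other rivals. The only difference of residuals that reaches $C$ is $w_i-w_0=C$, and $t_0=u=t_i+2$. So Lemma~\ref{lem:local}(b) applies.

For Point~2, Lemma~\ref{lem:local}(a) gives $w_i\le w_0+C$ for every rival. By~\eqref{eq:res}, $k(C-h)\le(k+1)w_0+kC$. Thus $w_0\ge-kh/(k+1)>-h$, and so $w_0\ge1-h$. The cost is at least
\[
z_0=Ce_0+w_0\ge Ce_0+1-h.
\]

For Point~3, equality in this bound means that $w_0=-1$ and that the cost equals $z_0$. The latter implies $z_i\le0$ for all rivals. If some rival had $e_i\ge1$, then $w_i\le-2$ by~\eqref{eq:res}. By Lemma~\ref{lem:local}(a), all residuals would then be at most $C-2$. Their sum would be at most $-3+(k-1)(C-2)<k(C-2)$, contradicting~\eqref{eq:res}. Hence no rival gains seats, and therefore $-e_i\le e_0$ for every rival.

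The residuals of the rivals sum to $k(C-2)+1$, so some rival has $w_i\ge C-1=w_0+C$. Lemma~\ref{lem:local}(a) now gives $t_0\ge t_i+1$, that is,
\[
e_0-e_i\ge2u-1.
\]
Together with $-e_i\le e_0$, this yields $e_0\ge u$. For $e_0=u$, it yields $-e_i\ge u-1$.
\end{proof}

Let $e_i^j$ be the seat change of $P_i$ in district $j$, and let $E_i=\sum_{j=0}^r e_i^j$. Party $P_0$ wins if and only if
\begin{equation}\label{eq:win}
E_0-E_i\ge(k+1)b\quad\text{for all }i\in[k].
\end{equation}

Suppose that a packing exists. By~\eqref{eq:normal}, every bin has load exactly $b$. If item $j$ lies in bin $i$, move $Cu_j-1$ votes from $P_i$ to $P_0$ in district $j$. The total cost is $K$. By Point~1, $E_0=kb$ and $E_i=-b$ for every rival, so~\eqref{eq:win} holds.

Conversely, take a successful campaign of cost at most $K$. Summing~\eqref{eq:win} and using $\sum_{i\in[k]}E_i=-E_0$ gives $E_0\ge kb$. By Point~2, the total cost is at least $CE_0-r\ge K$. Hence $E_0=kb$, and the bound of Point~2 is attained in every district. Also, \eqref{eq:win} gives $E_i\le-b$ for all rivals. These values sum to $-kb$, so $E_i=-b$.

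By Point~3, $e_0^j\ge u_j$ for all $j\in[r]$. The cost in the balancing district is $Ce_0^0$, so $e_0^0\ge0$. Since $E_0=\sum_j u_j$, all these inequalities are equalities. In particular, the balancing district is unchanged, and no rival gains seats in any district.

Using Point~3, put item $j$ into a bin $i$ such that $P_i$ loses at least $u_j-1$ seats in district $j$. If $J_i$ is the set of items in bin $i$, then
\[
\sum_{j\in J_i}u_j\le-E_i+|J_i|\le b+r.
\]
Both the left-hand side and $b$ are multiples of $r+1$, so the load of bin $i$ is at most $b$. Thus a packing exists.

The reduction runs in polynomial time, has $m=k+1$, and makes no use of the tie-breaking order. Both lower bounds follow.
\end{proof}

The districts in this reduction have many seats. By Proposition~\ref{prop:fpt}, their size cannot be bounded by a function of $m$ unless $\mathrm{FPT}=\wone$.

\subsection{Elections with Thresholds}

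With a threshold, a single vote can move many seats. This allows us to drop smoothness and to bound the budget as well. The thresholds we use are about half the number of voters in a district. Recall that a campaign must leave every seat allocation defined.

\begin{theorem}\label{thm:budget}
Let $\R$ be FPTP, LRM, or any divisor sequence method, with arbitrary thresholds allowed. Then $\R$-\MAWB{} is \wone-hard with respect to $m+K$ and, under ETH, cannot be solved in time $f(m,K)N^{o(m)}$, even if every party runs in every district. For FPTP this holds with all thresholds zero.
\end{theorem}

\begin{proof}
We reduce from \textsc{Clique} on a graph with vertex set $[r]$. To make choices of vertices consistent, we compare sums of squares. This device goes back to Behrend~\cite{Beh}; related encodings appear in~\cite{JKMS,ALW}.

\smallskip\noindent\emph{Construction.}
The $m=2k+2$ parties are $P^*$, $Z$, $L_1,\dots,L_k$, and $R_1,\dots,R_k$. The budget is $K=k^2+2k$. Consider the $K$ \emph{arcs} $(Z,L_i)$, $(L_i,R_j)$, and $(R_j,Z)$, for $i,j\in[k]$, and number them $1,\dots,K$. Put $Q=kr^2+1$ and $H=KQ^4$, and write $\langle a_0,a_1,a_2,a_3\rangle=\sum_{t=0}^3a_tQ^t$. Each arc has a set of \emph{labels}, where $v,v'\in[r]$ and $0\le a,a'<Q$:
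\begin{itemize}
\item Arc $(L_i,R_j)$ has the labels $\langle v,v^2,v',v'^2\rangle$, with $v=v'$ if $i=j$, and with $v$ adjacent to $v'$ if $i\ne j$.
\item Arc $(Z,L_i)$ has all labels $\langle kv,kv^2,a,a'\rangle$.
\item Arc $(R_j,Z)$ has all labels $\langle a,a',kv',kv'^2\rangle$.
\end{itemize}
All labels lie in $[0,Q^4)$. For each arc $h$ and each of its labels $c$, create a \emph{switch district} with $H(K+1)^h+c$ seats.

For $P\ne P^*$, let $\chi_{P,h}$ be $1$ if $P$ is the head of arc $h$, $-1$ if it is the tail, and $0$ otherwise. Let
\[
\Delta_P=H\sum_{h=1}^K\chi_{P,h}(K+1)^h,
\]
and note that $\sum_P\Delta_P=0$. Let $T_P$ be the total number of seats in switch districts whose arc has tail $P$, and let $M=2+\max_P(T_P+|\Delta_P|)$. Each party owns one \emph{safe district}. That of $P^*$ has $M$ seats, and that of $P\ne P^*$ has $M-1-\Delta_P-T_P\ge1$ seats.

Let $\tau$ be the least integer exceeding $2K$, $m$, and all seat counts. In a safe district, the owner has $2\tau$ votes. In a switch district, the tail has $\tau$ votes and the head has $\tau-1$. All other vote counts are zero. Every threshold is $\tau$, or zero for FPTP. The instance can be built in time $g(k)r^{O(1)}$ for a computable function $g$.

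\smallskip\noindent\emph{Correctness.}
After a campaign of cost at most $K$, a party that started with no votes in a district has at most $K<\tau-K$ votes there. So each safe district gives all its seats to its owner. Each switch district gives all its seats either to the tail or to the head. This is immediate for FPTP. For the other methods, exactly one of the two reaches the threshold, since there are only $2\tau-1$ voters. Initially the seats go to the tail, and the least cost of \emph{switching} them to the head is one vote.

Thus $P^*$ always has $M$ seats, and $P\ne P^*$ starts with $M-1-\Delta_P$. A campaign succeeds if and only if the seat change of each $P\ne P^*$ is at most $\Delta_P$. The changes and the $\Delta_P$ both sum to zero, so this means that each change equals $\Delta_P$.

Suppose that $n_h$ districts of arc $h$ are switched, where $\sum_h n_h\le K$. Let $\Lambda_P$ be the sum of the switched labels on arcs entering $P$ minus the sum on arcs leaving $P$. The condition for success becomes
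\begin{equation}\label{eq:flow}
H\sum_{h=1}^K\chi_{P,h}(n_h-1)(K+1)^h+\Lambda_P=0\quad\text{for all }P\ne P^*.
\end{equation}
As $|\Lambda_P|<H$, both terms must vanish. Since $|n_h-1|\le K$, the first term vanishes only if all its coefficients do, for otherwise the lowest nonzero coefficient would be divisible by $K+1$. So~\eqref{eq:flow} holds if and only if exactly one label is chosen on each arc and all $\Lambda_P$ are zero.

Given a clique $v_1,\dots,v_k$, choose $\langle v_i,v_i^2,v_j,v_j^2\rangle$ on $(L_i,R_j)$. On $(Z,L_i)$ choose the sum of the labels leaving $L_i$, and on $(R_j,Z)$ the sum of those entering $R_j$. These sums are valid labels because $kr^2<Q$. Then $\Lambda_{L_i}=\Lambda_{R_j}=0$ for all $i,j$. The $\Lambda_P$ sum to zero, so $\Lambda_Z=0$ too.

Conversely, suppose that~\eqref{eq:flow} holds. Let $(v_{ij},v'_{ij})$ be the pair of vertices chosen on $(L_i,R_j)$, and let $v_i$ and $v'_j$ be the vertices chosen on $(Z,L_i)$ and $(R_j,Z)$. Adding the labels leaving $L_i$ causes no carries in base $Q$. So $\Lambda_{L_i}=0$ gives
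\[
\sum_j v_{ij}=kv_i\quad\text{and}\quad\sum_j v_{ij}^2=kv_i^2.
\]
Hence $\sum_j(v_{ij}-v_i)^2=0$, and $v_{ij}=v_i$ for all $j$. In the same way, $v'_{ij}=v'_j$ for all $i$. The arcs $(L_i,R_i)$ force $v_i=v'_i$, and the arcs $(L_i,R_j)$ with $i\ne j$ then show that $v_1,\dots,v_k$ form a clique. As $m=2k+2$ and $K=k^2+2k$, both lower bounds follow.
\end{proof}

\section{Conclusion and Future Work}

\begin{table}[t]
\caption{Overview of our results. ``All'' means FPTP, LRM, and every divisor sequence method.}\label{tab:overview}
\centering\small
\begin{tabular}{lllll}
\toprule
Problem&Parameter&Methods&Thresholds&Complexity\\
\midrule
\MAWB&$m$&LRM, smooth divisor&zero&\wone-hard (Thm~\ref{thm:main})\\
&$m+K$&all&arbitrary&\wone-hard (Thm~\ref{thm:budget})\\
&$m+K$&LRM, D'Hondt, S.-Lagu\"e&zero&FPT (Prop~\ref{prop:fpt})\\
&$m+\kappa_{\max}$&all&arbitrary&FPT (Prop~\ref{prop:fpt})\\
&$\min\{m,q\}$&all&arbitrary&XP (Thm~\ref{thm:xp})\\
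\midrule
\DMAWB&none&all&arbitrary&P (Thm~\ref{thm:destructive})\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:overview} summarizes our results. Making a party the strongest in a multi-district parliament takes polynomial time for each fixed number of parties, but under ETH the degree of the polynomial must grow linearly with that number. For the standard proportional methods, this is caused by rounding alone. In contrast, the cheapest way to let some rival overtake a party can be found in polynomial time for any number of parties and districts.

Two questions remain. We do not know whether D'Hondt-\MAWB{} is FPT in the combined parameter $m+q$. We also do not know whether Theorem~\ref{thm:main} extends, still without thresholds, to all divisor sequences that are not smooth.

\end{document}
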